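# A Converse of the Tonelli and Cellina–Colombo Theorems for Stable Classes of Smooth Integrands

Claude

*Autonomous unpublished manuscript*

We consider classes of smooth coercive integrands $L(t,x,x')$ that are closed under positive linear combinations, linear changes of the state with a moving origin, and the addition of terms $f(t)\cdot x$. We determine all such classes in which every fixed end point problem on a short interval has a minimizer. If such a class is also closed under affine changes of time, it is contained in Tonelli's class or, up to null Lagrangians, in that of Cellina and Colombo.

## INTRODUCTION

Let (P) denote the problem of minimizing
$$I(x)=\int_J L(t,x(t),x'(t))\,dt$$
among the functions $x\in W^{1,1}(J,\mathbb R^n)$ with prescribed values at the ends of a compact interval $J\subset[0,T]$. Under a growth condition, (P) has a solution if $L(t,x,\xi)$ is convex in $\xi$ (Tonelli), or if $L=g(t,x)+h(t,\xi)$ with $g$ concave in $x$ (Cellina and Colombo [5]). Mariconda [11] asked whether concavity in $x$ is enough when the variables do not separate. He proved that it is if some relaxed solution satisfies an additional condition, and applied this to certain integrands $l(t,x)+f(t,x)m(t,\xi)$.

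Some addition is needed, since $(\xi^2-1)^2-2tx\xi$ is affine in $x$ and differs from Bolza's integrand $(\xi^2-1)^2+x^2$ by the total derivative of $tx^2$. One example, however, does not tell us whether a better chosen hypothesis could extend the Cellina–Colombo theorem. We therefore examine a whole family of hypotheses at once.

Convexity in $\xi$, concavity in $x$ and the separated form are each preserved by positive linear combinations, by the substitutions $x\mapsto Ax+z(t)$, and by the addition of a force term $f(t)\cdot x$. We call a class of smooth coercive integrands *stable* if it has these three properties. Theorem 3 determines, in every dimension, the stable classes in which (P) always has a solution on short intervals. At the times when some member is not convex in $\xi$, all members must have the form
$$h(t,\xi-a(t)x)+g(t,x)+\frac{d}{dt}S(t,x),\qquad D^2g\le k(t)\,D^2h,$$
with scalars $a(t)$ and $k(t)\ge0$ common to the class. Conversely, this form gives existence. For $k>0$ it includes integrands with $h$ non-convex and $g$ non-concave.

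In Theorem 4 we add invariance under affine changes of time, which the three hypotheses above also have. Only Tonelli's class and the Cellina–Colombo class, enlarged by null Lagrangians, then remain. Hence no hypothesis with these invariances goes beyond the two classical theorems for smooth integrands. Theorem 5 shows that a non-convex integrand of the product form used in [11] lies in no stable class with the existence property, if $f$ depends on $x$ at a time of non-convexity.

The closest converse result we know is that of Ball and Murat [2]: existence for *all* lower order terms forces quasiconvexity. It accounts for the maximality of Tonelli's class, whereas here only linear lower order terms are at our disposal. The sufficiency of the above form with $k=0$ is essentially the theorem of [5]; see Raymond [13] for linear dynamics, and [14] for other sufficient conditions for non-separated vectorial integrands. Existence theorems whose hypotheses are not stable, such as those for autonomous scalar integrands [4, 9] or [11, Theorem 5], are outside our classification. We impose no constraint on $x'$.

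The necessity proof starts from a form of Kelley's condition for singular extremals [10], used to construct relaxed minimizers in the spirit of Moyer [12]. We then perturb the integrand by small but strongly accelerated copies of other members of the class. The sufficiency proof combines the Liapunov argument of [5, 11] with variations along the faces of the bipolar (see [1] for the role of extremality).

## ASSUMPTIONS AND PRELIMINARY RESULTS

Smooth means $C^\infty$. Hessians are regarded as bilinear forms, and $y^\perp$ is the component of $y\in\mathbb R^n$ orthogonal to the first basis vector $e_1$.

**Hypothesis (H).** The function $L:[0,T]\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ is smooth, and for some $p\ge1$ and $\alpha,\beta\ge0$,
$$L(t,x,\xi)\ge\theta(|\xi|)-\beta|x|^p-\alpha .$$
If $p>1$, then $\theta(r)=\gamma r^p$ with $\gamma>0$. If $p=1$, then $\theta\ge0$ is convex and increasing, and $\theta(r)/r\to\infty$ as $r\to\infty$. All these data may depend on $L$.

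We call $J$ *admissible* for $L$ if $p=1$, or if $\beta/\gamma$ is smaller than the best constant $\lambda$ in the inequality $\lambda\int_J|y|^p\le\int_J|y'|^p$ on $W_0^{1,p}(J,\mathbb R^n)$. This is the restriction made in [5, 11], and all short intervals satisfy it.

We call $L$ *solvable* if there is $\tau>0$ such that (P) has a solution for every $J$ of length at most $\tau$ and all end values. A class is solvable if all its members are.

For $A\in GL_n(\mathbb R)$ and a smooth $z:[0,T]\to\mathbb R^n$, put
$$L^{A,z}(t,x,\xi)=L(t,Ax+z(t),A\xi+z'(t)).$$

**Hypothesis (S).** $\mathcal K$ is a set of integrands satisfying (H), and:

- (S1) if $L_1,L_2\in\mathcal K$ and $c>0$, then $L_1+L_2\in\mathcal K$ and $cL_1\in\mathcal K$;
- (S2) if $L\in\mathcal K$, then every $L^{A,z}$ belongs to $\mathcal K$;
- (S3) if $L\in\mathcal K$ and $f:[0,T]\to\mathbb R^n$ is smooth, then $L+f(t)\cdot x\in\mathcal K$.

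Such a class is called *stable*. The three operations preserve (H).

Let $L^{**}$ be the bipolar of $L$ in $\xi$, and let (PR) be problem (P) with $L^{**}$ in place of $L$. We use two classical results.

**Theorem 1** [7, Chaps. VIII, IX]. *Let $L$ satisfy (H) and let $J$ be admissible. Then $L^{**}$ is continuous, (PR) has solutions, and their derivatives form an equi-integrable family. For each solution $\tilde x$ there are measurable $p_i\ge0$ and $v_i$, $1\le i\le n+1$, such that almost everywhere*
$$\sum p_i=1,\qquad \sum p_iv_i=\tilde x',\qquad \sum p_iL(t,\tilde x,v_i)=L^{**}(t,\tilde x,\tilde x').$$

**Theorem 2** (Liapunov; see [6, Chap. 16]). *Let $E\subset[0,T]$ be measurable, let $f_1,\dots,f_m\in L^1(E,\mathbb R^l)$, and let $p_1,\dots,p_m\ge0$ be measurable with sum $1$. Then $E$ has a measurable partition $E_1,\dots,E_m$ with $\sum\int_{E_i}f_i=\int_E\sum p_if_i$.*

Fix $t_0\in(0,T)$. An integrand $M$ satisfying (H) has a *double well at $t_0$* if, for some $\pi_0\in\mathbb R^n$, the function $\xi\mapsto M(t_0,0,\xi)-\pi_0\cdot\xi$ has exactly two global minimum points, and its Hessian is positive definite at both. We call $(t_0,0,\pi_0)$ the base point.

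For $(t,x,\pi)$ near the base point, the implicit function theorem continues the two minimum points to smooth, locally unique solutions $v_1(t,x,\pi)$, $v_2(t,x,\pi)$ of $M_\xi(t,x,v)=\pi$. By (H), the global minimum points of $M(t,x,\xi)-\pi\cdot\xi$ stay bounded. They are therefore close to the original ones, and lie in $\{v_1,v_2\}$. The functions $H_i=\pi\cdot v_i-M(t,x,v_i)$ satisfy
$$\partial_\pi H_i=v_i,\qquad \partial_xH_i=-M_x(t,x,v_i),\qquad \partial_tH_i=-M_t(t,x,v_i).\tag{1}$$
Define the functions $\varphi,d,\psi$ and the vector field $X$ by
$$\varphi=H_1-H_2,\qquad d=\varphi_\pi=v_1-v_2,\qquad X=d\cdot\partial_x-\varphi_x\cdot\partial_\pi,\qquad \psi=\varphi_t-XH_2 .$$
Both $v_1$ and $v_2$ are global minimum points exactly when $\varphi=0$.

A smooth function $\Sigma(t,x)$, defined near $(t_0,0)$, is *balanced* if $\Sigma_x(t_0,0)=\pi_0$ and $\varphi(t,x,\Sigma_x)\equiv0$. For such a function write $\hat u(t,x)=u(t,x,\Sigma_x(t,x))$ and $G=-\Sigma_t-\hat H_2$. Then
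$$M(t,x,\xi)=\Sigma_t+\Sigma_x\cdot\xi+G(t,x)+W(t,x,\xi),\tag{2}$$
where $W$ is continuous and non-negative, and vanishes exactly when $\xi\in\{\hat v_1,\hat v_2\}$.

The first lemma is the source of all our counterexamples.

**Lemma 1.** *Let $M$ have a double well at $t_0$, and suppose that $M+f(t)\cdot x$ is solvable for every smooth $f$. Then there is $\kappa\in\mathbb R$ such that, at the base point,*
$$Xd=\kappa d,\qquad X\psi\le\kappa\psi .\tag{3}$$
*Moreover, $G_{xx}(t_0,0)(d,d)\le0$ for every balanced $\Sigma$.*

**Proof.** Let $\Sigma$ be balanced. Differentiating $\hat\varphi=0$ gives $\varphi_x+\Sigma_{xx}d=0$ and $\varphi_t+d\cdot\Sigma_{tx}=0$. The first identity shows that $\hat d\cdot\partial_x\hat u=\widehat{Xu}$ for every smooth $u$. With the second, we obtain
$$\hat d\cdot G_x=\hat\psi,\qquad G_{xx}(\hat d,\hat d)=\widehat{X\psi}-G_x\cdot\widehat{Xd}.\tag{4}$$
So the last assertion follows from (3). To prove (3) it is enough to show that, at the base point,
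$$X\psi\le q\cdot Xd\qquad\text{for every }q\text{ with }q\cdot d=\psi .$$
Indeed, $q\mapsto q\cdot Xd$ is bounded below on this hyperplane only if $Xd$ is a multiple of $d$. Suppose that the inequality fails for some $q$.

We first construct a balanced $\Sigma$ with $G_{xx}(t_0,0)$ positive definite. Let $d_0$ be the value of $d$ at the base point, and let $\Pi$ be its orthogonal complement. For $b\in\Pi$ and $\Lambda>0$, consider the equation $\varphi(t,x,\Sigma_x)=0$ with the data
$$\Sigma(t,x)=\pi_0\cdot x-(t-t_0)\bigl(b\cdot x+\tfrac12\Lambda|x|^2\bigr)\quad(x\in\Pi),\qquad \Sigma_x(t_0,0)=\pi_0 .$$
This Cauchy problem is non-characteristic, because $\varphi_\pi=d_0$ is normal to $\Pi$. It has a unique smooth local solution [8, Sect. 3.2]. Since $t$ is only a parameter in the equation, the germ of $\Sigma(t_0,\cdot)$ does not depend on $b$ or $\Lambda$. Neither do the germs of $\hat H_2$, $\hat d$, $\hat\psi$ at time $t_0$. On $\Pi$ we have
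$$G(t_0,x)=b\cdot x+\tfrac12\Lambda|x|^2-\hat H_2(t_0,x).$$
Choose $b$ so that $G_x(t_0,0)$ and $q$ have the same projection on $\Pi$. The first identity in (4) then gives $G_x(t_0,0)=q$. Differentiating that identity shows that $G_{xx}(t_0,0)(d_0,\cdot)$ is independent of $\Lambda$. By the second identity, $G_{xx}(t_0,0)(d_0,d_0)>0$. Hence $G_{xx}(t_0,0)$ is positive definite for large $\Lambda$.

Fix such a $\Lambda$, and take $r>0$ so that (2) holds and $G_{xx}$ is positive definite for $|x|\le r$ and $t$ near $t_0$. Let $\bar x$ solve
$$\bar x'=\tfrac12(\hat v_1+\hat v_2)(t,\bar x),\qquad \bar x(t_0)=0,$$
and let $f$ be smooth and equal to $-G_x(t,\bar x(t))$ near $t_0$. Consider (P) for $M+f\cdot x$ on $J=[t_0,t_0+\tau]$, with the end values of $\bar x$ and with $\tau$ small. Put
$$m_\tau=\bigl[\Sigma(t,\bar x(t))\bigr]_{t_0}^{t_0+\tau}+\int_J\bigl(G(t,\bar x)+f\cdot\bar x\bigr)dt=O(\tau).$$
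For a competitor with $|x|\le r$, (2) gives
$$I(x)-m_\tau=\int_J\bigl(G(t,x)-G(t,\bar x)-G_x(t,\bar x)\cdot(x-\bar x)\bigr)dt+\int_JW(t,x,x')\,dt .\tag{5}$$
Both integrals are non-negative. The first is positive if $x\ne\bar x$, and the second is positive if $x=\bar x$.

Any other competitor has $\ell:=\int_J|x'|\ge\max|x|>r$. By (H), the integrand is at least $\gamma|\xi|^p-\beta|x|^p-\alpha$ for suitable constants with $\gamma>0$, also when $p=1$. For small $\tau\le1$, Hölder's inequality gives
$$I(x)\ge(\gamma-\beta\tau)\ell^p-\alpha\tau\ge\gamma r^p/2>m_\tau .$$
Thus $I>m_\tau$ for all competitors.

Finally, let $s_j$ be piecewise affine functions with slopes $\pm1$ that vanish at the ends of $J$ and tend uniformly to $0$. Put $x_j=\bar x+\frac12s_j\,\hat d(t,\bar x)$. Then $x_j\to\bar x$ uniformly, and the distance of $x_j'$ from $\{\hat v_1(t,\bar x),\hat v_2(t,\bar x)\}$ tends uniformly to $0$. By (5), $I(x_j)\to m_\tau$. So the infimum is not attained for any small $\tau$, a contradiction. ∎

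The wells of a non-convex integrand may be degenerate or infinite in number. The second lemma replaces them by a double well. Let $\mathcal R$ be the group of diagonal matrices with diagonal entries $\pm1$.

**Lemma 2.** *Let $L$ satisfy (H), with $L_{\xi\xi}(t_0,0,0)(e_1,e_1)<0$. There is a positive linear combination $M$ of integrands $L^{A,z}$, with $A$ diagonal and $z(t_0)=0$, such that:*

*(i) $M$ has a double well at $t_0$, and $d$ is parallel to $e_1$ at the base point;*

*(ii) $M(t,Rx,R\xi)=M(t,x,\xi)$ for every $R\in\mathcal R$.*

**Proof.** Put $\ell=L(t_0,0,\cdot)$. By Sard's theorem $\nabla\ell$ has a regular value $\pi_*$. At a minimum point $w$ of $\ell(\xi)-\pi_*\cdot\xi$, the Hessian of $\ell$ is then positive definite. The functions
$$F(\xi)=\sum_{R\in\mathcal R}\ell(R\xi),\qquad Q(\xi)=\sum_{R\in\mathcal R}\bigl(\ell(w+R\xi)-\ell(w)\bigr)$$
are even in each coordinate. We have $Q\ge0$ because $\sum_RR\xi=0$, and $Q''(0)$ is diagonal and positive definite. Also $F''(0)(e_1,e_1)<0$.

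Let $F_0(\sigma)=F(\sqrt\sigma\,e_1)$. For small $\mu>0$, the function $F_0(\sigma)+\mu\sigma$ attains its minimum over $\sigma\ge0$ only at positive $\sigma$. The minimum value is concave in $\mu$, and every minimum point is a supergradient of it. So the minimum point is unique for all but countably many $\mu$. By Sard's theorem we can also take $-\mu$ to be a regular value of $F_0'$. Then $s\mapsto F(se_1)+\mu s^2$ has exactly two minimum points $\pm s_0$, both non-degenerate.

Consider $F(\xi)+\mu\xi_1^2+\Lambda|\xi^\perp|^2$. Its minimum points lie in the compact set $\{F\le F(0)\}$. By evenness, $F(\xi)\ge F(\xi_1e_1)-C|\xi^\perp|^2$ on this set. For a large $\Lambda$, which we fix, the minimum points are therefore $\pm s_0e_1$, and the Hessian is positive definite there.

Choose a positive diagonal matrix $B$ such that $Q_\varepsilon(\xi)=\varepsilon^{-2}Q(\varepsilon B\xi)$ tends to $\mu\xi_1^2+\Lambda|\xi^\perp|^2$ in $C^2_{\rm loc}$ as $\varepsilon\to0$. The minimum points of $F+Q_\varepsilon$ also lie in $\{F\le F(0)\}$. For small $\varepsilon$ they lie in two small balls about $\pm s_0e_1$ on which the Hessian is positive definite. By evenness there is exactly one in each ball, and it lies on the first axis. Now take
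$$M=\sum_{R\in\mathcal R}\Bigl(L^{R,0}+\varepsilon^{-2}L^{\varepsilon RB,\,(t-t_0)w}\Bigr).$$
This integrand satisfies (ii), and $M(t_0,0,\cdot)$ differs from $F+Q_\varepsilon$ by a constant. ∎

## MAIN RESULT

**Theorem 3.** *Let $\mathcal K$ be a stable class. Let $U$ be the open set of those $t\in(0,T)$ such that $L(t,x,\cdot)$ is non-convex for some $L\in\mathcal K$ and some $x$. Then $\mathcal K$ is solvable if and only if there are a smooth function $a:U\to\mathbb R$ and a function $k:U\to[0,\infty)$ such that every $L\in\mathcal K$ can be written, for $t\in U$, as*
$$L(t,x,\xi)=h(t,\xi-a(t)x)+g(t,x)+S_t(t,x)+S_x(t,x)\cdot\xi,\tag{6}$$
*where $h,g,S$ are smooth on $U\times\mathbb R^n$ and, as quadratic forms,*
$$g_{xx}(t,x)\le k(t)\,h_{\eta\eta}(t,\eta)\qquad\text{for all }t\in U,\ x,\eta\in\mathbb R^n.\tag{7}$$
*In that case (P) has a solution for every $L\in\mathcal K$, every admissible interval and all end values.*

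Given $a$, the two Hessians in (7) are determined by $L$. Indeed, if the right side of (6) vanishes, then $h$ is affine in $\eta$, so $S_x$ is independent of $x$, and so $g$ is affine in $x$. Note also that if $L$ has the form (6), then so does $L^{A,z}$, with the same $a$ and with
$$h(t,A\eta+z'-az),\qquad g(t,Ax+z),\qquad S(t,Ax+z)\tag{8}$$
in place of $h,g,S$. Hence, for any choice of $U,a,k$, the integrands that satisfy (H), (6), (7) and are convex in $\xi$ for $t\in(0,T)\setminus U$ form a stable class.

**Proof of Theorem 3.** *Necessity.* Let $\mathcal K$ be solvable and fix $t_0\in U$. By (S2) and Lemma 2, some member of $\mathcal K$ has a double well at $t_0$. By (S3), Lemma 1 applies to every such member.

*(a) Accelerated perturbations.* Let $M\in\mathcal K$ have a double well at $t_0$. In this step and the next two, $v_i$ and $d$ are evaluated at the base point unless their arguments are shown. Let $u_i$ be the value of $Xv_i$ there, and put $u=(u_1+u_2)/2$. By (3), $u_1-u_2=\kappa d$.

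For $L\in\mathcal K$ and small $c>0$, the integrand $M+cL$ also has a double well at $t_0$. To see this, note that its critical points $v_i$, and hence $\varphi$, depend smoothly on $c$. Since $\varphi_\pi\ne0$, there are $\pi_c\to\pi_0$ at which the perturbed $\varphi(t_0,0,\cdot)$ vanishes. Since $L(t_0,0,\cdot)$ is bounded below, the corresponding global minimum points stay bounded. They approach those for $c=0$, and so they are the two critical points.

Given $\zeta\in\mathbb R^n$, put
$$z_c(t)=\frac{(t-t_0)^2}{2c}\,\zeta,\qquad M^c=M+cL^{\mathrm{Id},z_c}\in\mathcal K,\qquad N(x,\xi)=\zeta\cdot L_\xi(t_0,x,\xi).$$
At time $t_0$ we have $M^c=M+cL$ and $M^c_t=M_t+cL_t+N$. Thus $M^c$ has a double well at $t_0$. As $c\to0$, its $d$ and $X$ at time $t_0$ converge smoothly to those of $M$, and its constant $\kappa=Xd\cdot d/|d|^2$ converges as well. By (1), its function $\psi(t_0,\cdot,\cdot)$ converges smoothly to $\psi-\Delta N$, where
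$$\Delta N(x,\pi)=N(x,v_1(t_0,x,\pi))-N(x,v_2(t_0,x,\pi)).$$
Applying (3) to $M^c$ and letting $c\to0$, we get $(X-\kappa)\psi\le(X-\kappa)\Delta N$ at the base point. The right side is linear in $\zeta$, and the left side does not depend on $\zeta$. So the right side is zero:
$$\sum_{i=1}^2(-1)^{i+1}\bigl(d\cdot N_x+u_i\cdot N_\xi-\kappa N\bigr)(0,v_i)=0.\tag{9}$$

*(b) The coefficient $a$.* Let $\mathcal N$ be the set of the functions $N=\zeta\cdot L_\xi(t_0,\cdot,\cdot)$ with $L\in\mathcal K$ and $\zeta\in\mathbb R^n$. By (S2), $\mathcal N$ is invariant under the substitutions $(x,\xi)\mapsto(Ax+y,A\xi+\eta)$.

Apply (9) to $N(\varepsilon x,\varepsilon\xi)$ and take the coefficient of $\varepsilon^2$ in the Taylor expansion at $\varepsilon=0$. With $v=(v_1+v_2)/2$, and with derivatives taken at the origin, this gives
$$N_{x\xi}(d,d)+N_{\xi\xi}(u_1,v_1)-N_{\xi\xi}(u_2,v_2)-\kappa N_{\xi\xi}(v,d)=0 .$$
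Since $u_i=u\pm\kappa d/2$ and $v_i=v\pm d/2$, the last three terms add up to $N_{\xi\xi}(u,d)$. Using the invariance again, we find
$$N_{x\xi}(Ad,Ad)+N_{\xi\xi}(Au,Ad)=0\tag{10}$$
at every point, for all $N\in\mathcal N$ and $A\in GL_n(\mathbb R)$.

If $d$ and $u$ were linearly independent, $(Ad,Au)$ would range over all independent pairs, and (10) would force $N_{\xi\xi}\equiv0$. Taking $L=M$, the function $M(t_0,0,\cdot)$ would be a polynomial of degree at most two. Such a polynomial has no double well. Hence $u=ad$ for some real $a$.

By (10), the trilinear form
$$(e,e',\zeta)\mapsto(e\cdot\partial_x+a\,e\cdot\partial_\xi)(e'\cdot\partial_\xi)(\zeta\cdot\partial_\xi)L(t_0,x,\xi)$$
vanishes when $e=e'$. It is thus antisymmetric in its first two arguments and symmetric in its last two, and such a form is zero. Therefore
$$(\partial_{x_j}+a\,\partial_{\xi_j})L_{\xi\xi}(t_0,x,\xi)=0\qquad(L\in\mathcal K,\ 1\le j\le n).\tag{11}$$

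A non-convex superlinear function is not a polynomial of degree at most two. So some $L\in\mathcal K$ has a non-zero third derivative in $\xi$ at some point $(t_0,x,\xi)$, and (11) determines $a=a(t_0)$ uniquely. In particular, $u=a(t_0)d$ for *every* double well at $t_0$ of a member of $\mathcal K$. Moreover, (11) expresses $a(t)$ near $t_0$ as a quotient of smooth functions with non-zero denominator, so $a$ is smooth on $U$.

Put $h(t,\eta)=L(t,0,\eta)$. By (11), $L_{\xi\xi}(t,x,\xi)=h_{\eta\eta}(t,\xi-a(t)x)$ for $t\in U$. Consequently
$$L=h(t,\xi-a(t)x)+b(t,x)\cdot\xi+g_0(t,x)\tag{12}$$
with $b$ and $g_0$ smooth.

*(c) The field $b$ is a gradient.* We work at time $t_0$ and omit it. Let $\Omega_L(x)$ be the matrix with entries
$$L_{x_j\xi_l}-L_{x_l\xi_j}=\partial_jb_l-\partial_lb_j .$$
Let $M\in\mathcal K$ have a double well at $t_0$, and write it as in (12). Applying $X$ to $M_\xi(x,v_i(x,\pi))=\pi$ and using (1), we get
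$$M_{\xi\xi}(0,v_i)u_i+(d\cdot\partial_x)M_\xi(0,v_i)=M_x(0,v_1)-M_x(0,v_2).$$
Since $h_\eta(v_1)=h_\eta(v_2)$, this reads $h_{\eta\eta}(v_i)(u_i-ad)=\Omega_M(0)d$. Since $u_1+u_2=2ad$, it follows that
$$\bigl(h_{\eta\eta}(v_1)^{-1}+h_{\eta\eta}(v_2)^{-1}\bigr)\,\Omega_M(0)d=0 .$$
The matrix in parentheses is positive definite, so $\Omega_M(0)d=0$.

Now let $M$ be given by Lemma 2. By (ii), $R\,\Omega_M(0)R=\Omega_M(0)$ for all $R\in\mathcal R$. The antisymmetric matrix $\Omega_M(0)$ is thus diagonal, hence zero. For $L\in\mathcal K$, apply the preceding paragraph to $M+cL$, divide by $c$, and let $c\to0$. This gives $\Omega_L(0)d=0$. Replacing $L$ by $L^{A,y}$ with $y$ constant gives $A^{T}\Omega_L(y)Ad=0$ for all $A$ and $y$. So $\Omega_L\equiv0$.

It follows that $b=S_x$, where $S(t,x)=\int_0^1b(t,sx)\cdot x\,ds$. We obtain (6) with $g=g_0-S_t$.

*(d) The coefficient $k$.* Let $\Gamma\subset\mathbb R^2$ be the set of the pairs
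$$(\rho,\sigma)=\bigl(h_{\eta\eta}(t_0,\eta)(e,e),\ g_{xx}(t_0,y)(e,e)\bigr),\qquad L\in\mathcal K,\quad \eta,y\in\mathbb R^n,\quad e\ne0 .$$
By (S2) and (8), each pair is obtained from some member of $\mathcal K$ with $\eta=y=0$ and $e=e_1$. By (S1), $\Gamma$ is therefore closed under positive linear combinations. It contains a pair with $\rho<0$, because $t_0\in U$. We claim that
$$(\rho,\sigma)\in\Gamma,\quad\rho<0\quad\Longrightarrow\quad\sigma\le0.\tag{13}$$

Take $L$ realizing the pair with $\eta=y=0$ and $e=e_1$. Let $M$ be given by Lemma 2, and let $h,g,S$ now refer to $M$. The matrices in that lemma are diagonal and $z(t_0)=0$. So by (8), $g_{xx}(t_0,0)(e_1,e_1)$ is a positive multiple of $\sigma$.

Choose a smooth curve $\pi(t)$ with $\pi(t_0)=\pi_0$ and $\varphi(t,0,\pi(t))=0$. Put $\nu(t)=\pi(t)-S_x(t,0)$ and $\Sigma=S+\nu\cdot x$. With $\eta=\xi-ax$,
$$M-\Sigma_t-\Sigma_x\cdot\xi=\bigl(h(t,\eta)-\nu\cdot\eta\bigr)+g(t,x)-(\nu'+a\nu)\cdot x .$$
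As a function of $\xi$, this has two global minimum points for $x=0$, and hence for every $x$. So $\Sigma$ is balanced. By (2) the minimum value is $G(t,x)$, whence $G_{xx}=g_{xx}$. Since $d$ is parallel to $e_1$, Lemma 1 proves (13).

Define
$$k(t_0)=\inf\{\sigma/\rho:(\rho,\sigma)\in\Gamma,\ \rho<0\}\in[0,\infty).$$
Then $\sigma\le k(t_0)\rho$ for the pairs with $\rho<0$. Let $(\rho',\sigma')\in\Gamma$ with $\rho'\ge0$. If $(\rho,\sigma)\in\Gamma$, $\rho<0$ and $c>\rho'/|\rho|$, then (13) gives $\sigma'+c\sigma\le0$. Letting $c$ decrease to $\rho'/|\rho|$, we get $\sigma'\le\rho'\sigma/\rho$. Hence $\sigma'\le k(t_0)\rho'$. This proves (7).

*Sufficiency.* Let $L\in\mathcal K$, let $J$ be admissible, and let $\tilde x$ solve (PR). Replace $k(t)$ by the least non-negative number for which (7) holds for this $L$. The pairs $(t,k)$ satisfying (7) form a closed subset of $U\times[0,\infty)$, so $k$ is now lower semicontinuous. Also $k(t)=0$ exactly when $g(t,\cdot)$ is concave. Put
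$$E=\{t\in J:L^{**}(t,\tilde x,\tilde x')<L(t,\tilde x,\tilde x')\},\qquad O=\operatorname{int}\{t\in U\cap J:k(t)=0\}.$$
Up to a null set, $E\subset U$.

On a compact interval $J_0\subset U\cap J$, the function $\tilde x$ solves (PR) with its own end values. The terms in $S$ contribute a constant, and the substitution $x=\exp(\int a)\,y$ removes $a$. These changes preserve (7), $E$ and $O$. When working on $J_0$ we may therefore assume that
$$L=h(t,\xi)+g(t,x).$$
By (H), $h$ is bounded below and superlinear, uniformly on $J_0$.

*(e) The set $E\setminus O$ is null.* Suppose not. Choose $J_0$ so that $E_0=(E\setminus O)\cap\operatorname{int}J_0$ has positive measure. We first show that for a.e. $t\in E_0$ there is a vector $d$ such that
$$h^{**}(t,\cdot)\text{ is affine on }[\tilde x'(t)-d,\ \tilde x'(t)+d],\qquad h_{\eta\eta}(t,\eta)(d,d)<0\ \text{ for some }\eta.\tag{14}$$
Write $\tilde x'(t)=\sum_1^mp_iv_i$ as a convex combination with $h^{**}(t,\tilde x'(t))=\sum_1^mp_ih(t,v_i)$ and $m$ minimal. Then $m\ge2$ and all $p_i>0$. An affine function $\ell$ supporting $h^{**}(t,\cdot)$ at $\tilde x'(t)$ agrees with $h(t,\cdot)$ at the $v_i$, and with $h^{**}(t,\cdot)$ on their convex hull. By minimality, $h(t,\cdot)>\ell$ at $(p_1v_1+p_2v_2)/(p_1+p_2)$. So $h(t,\cdot)$ is not convex on $[v_1,v_2]$, and $d=\min(p_1,p_2)(v_1-v_2)$ satisfies (14).

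For a Borel representative of $\tilde x'$, the pairs $(t,d)$ satisfying (14) form a Borel set: the first condition is a midpoint identity, and the second is open. A set-valued map with Borel graph and non-empty values has a Lebesgue measurable selection [3, Chap. III], so we may take $d=d(t)$ measurable. By Lusin's theorem, $d$ is defined and continuous on a compact set $Z\subset E_0$ of positive measure. Replacing $Z$ by the support of the Lebesgue measure restricted to it, we may assume that every neighbourhood of a point of $Z$ meets $Z$ in positive measure.

Only countably many points of $Z$ are isolated from the left in $Z$ or are right end points of components of $O$. Let $t_0$ be any other point of $Z$. Since $t_0\notin O$, the function $k$ does not vanish identically on any interval $(s,t_0)$. By lower semicontinuity,
$$\int_s^{t_0}k\,dt>0\qquad(s\in J_0,\ s<t_0).\tag{15}$$

Choose linear coordinates in which $d(t_0)=e_1$, and take $\eta_0$ with $h_{\eta\eta}(t_0,\eta_0)(e_1,e_1)<0$. There are $c,C>0$ and an open interval $J_1\subset J_0$ containing $t_0$ on which
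$$h_{\eta\eta}(t,\eta_0)(y,y)\le q(y):=-c\,y_1^2+C|y^\perp|^2\qquad(y\in\mathbb R^n).$$
By (7), $g_{xx}(t,x)(y,y)\le k(t)q(y)$ on $J_1$. Taking $x=0$ and $y=e_1$ shows that $k$ is bounded there. Shrink $J_1$ so that the first component of $d$ is at least $1/2$ on $Z\cap J_1$, and divide $d$ by this component. Then $d=e_1+d^\perp$, and (14) holds for $d/2$.

Let $w$ be a bounded measurable scalar function that vanishes off $Z\cap J_1$ and satisfies $\int wd\,dt=0$. Put $y(t)=\int_{-\infty}^twd\,ds$. For small $\varepsilon$, both $\tilde x+\varepsilon y$ and $\tilde x-\varepsilon y$ are competitors, and by (14) the changes they produce in $\int h^{**}$ cancel. The minimality of $\tilde x$ gives
$$\int_{J_1}\bigl(g(t,\tilde x+\varepsilon y)+g(t,\tilde x-\varepsilon y)-2g(t,\tilde x)\bigr)dt\ge0 .$$
Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we obtain
$$\int_{J_1}k(t)\,q(y(t))\,dt\ge0.\tag{16}$$

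We now contradict (16). Fix $\omega>0$ with $4Cn^2\omega^2<c$. Choose $s_0\in Z\cap J_1$, with $s_0<t_0$, such that $|d^\perp|\le\omega$ on $Z\cap[s_0,t_0]$. By (15) and the choice of $t_0$, there are points $s_0<s_1<\dots<s_n<t_0$ in $Z$ with $\int_{s_{j+1}}^{t_0}k<\frac12\int_{s_j}^{t_0}k$. The numbers $\mu_j=\int_{s_j}^{s_{j+1}}k$ then satisfy
$$\mu_0>\mu_1>\dots>\mu_{n-1}>0 .$$

For small $\delta>0$ let $Z_j=Z\cap(s_j-\delta,s_j+\delta)$. The averages of $d$ over $Z_0,\dots,Z_n$ are $n+1$ vectors in $\mathbb R^n$. Hence there is a unit vector $(c_0^\delta,\dots,c_n^\delta)$ such that $w=\sum_j c_j^\delta\chi_{Z_j}/|Z_j|$ satisfies $\int wd\,dt=0$. Along a sequence $\delta\to0$, these vectors converge to a unit vector $(c_0,\dots,c_n)$ with $\sum c_jd(s_j)=0$. The corresponding functions $y$ are uniformly bounded. They converge to $0$ outside $[s_0,s_n]$, and to
$$y^j=\sum_{i\le j}c_i\,d(s_i)$$
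on $(s_j,s_{j+1})$. By (16) and dominated convergence, $\sum_{j<n}\mu_jq(y^j)\ge0$.

Let $Y_j=c_0+\dots+c_j$, which is the first component of $y^j$. Since $Y_n=0$, the numbers $Y_0,\dots,Y_{n-1}$ are not all zero. Moreover,
$$|(y^j)^\perp|\le\omega\sum_{i\le j}|c_i|\le2\omega\sum_{i\le j}|Y_i| .$$
As the $\mu_j$ decrease, $\mu_j|(y^j)^\perp|^2\le4n\omega^2\sum_{i\le j}\mu_iY_i^2$ for $j<n$. Therefore
$$\sum_{j<n}\mu_jq(y^j)\le(-c+4Cn^2\omega^2)\sum_{j<n}\mu_jY_j^2<0,$$
a contradiction.

*(f) Replacement inside $O$.* This step is the argument of [5]. Let $J_0\subset O$ be a compact interval. Take $p_i,v_i$ as in Theorem 1, and let $B$ be a primitive of $g_x(t,\tilde x(t))$. Divide $J_0$ into countably many measurable sets on each of which the $v_i$ are bounded. On each of them, apply Theorem 2 to $f_i=(v_i,\,h(t,v_i),\,B\cdot v_i)$. We obtain a measurable function $v$ such that
$$(v,\ h(t,v),\ B\cdot v)\qquad\text{and}\qquad(\tilde x',\ h^{**}(t,\tilde x'),\ B\cdot\tilde x')$$
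have equal integrals over each set. Since $h$ is bounded below, $\int_{J_0}h(t,v)=\int_{J_0}h^{**}(t,\tilde x')<\infty$. So $v\in L^1$, and the other integrals can be summed as well.

Let $x$ be the primitive of $v$ with the end values of $\tilde x$. By concavity and integration by parts,
$$\int_{J_0}\bigl(g(t,x)-g(t,\tilde x)\bigr)dt\le\int_{J_0}B'\cdot(x-\tilde x)\,dt=-\int_{J_0}B\cdot(v-\tilde x')\,dt=0 .$$
Thus, also in the original variables,
$$\int_{J_0}L(t,x,x')\,dt\le\int_{J_0}L^{**}(t,\tilde x,\tilde x')\,dt.\tag{17}$$

*(g) Conclusion.* Write $O$ as a countable union of non-overlapping compact intervals. Let $x_m$ be obtained from $\tilde x$ by making the replacement (f) on the first $m$ of them. By (17), each $x_m$ solves (PR). The derivatives $x_m'$ converge almost everywhere and are equi-integrable by Theorem 1. So $x_m$ converges in $W^{1,1}$ to a competitor $x$, and $(x,x')=(\tilde x,\tilde x')$ a.e. outside $O$. Since $L(t,x,x')$ is bounded below, we may sum (17) over the intervals. With (e), this gives
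$$I(x)\le\min(\mathrm{PR})\le\inf(\mathrm P),$$
so $x$ solves (P). ∎

**Example.** Let $Q(t,\cdot)$ be any quadratic form depending smoothly on $t\in[0,T]$, and let $k\ge0$ be smooth. The integrand
$$|\xi|^4+Q(t,\xi)+k(t)Q(t,x)$$
satisfies (6) and (7) with $a=0$. It satisfies (H) with $p=4$, $\gamma=1/2$ and $\beta$ arbitrarily small. So (P) has a solution on $[0,T]$ for all end values. Where $Q$ is indefinite and $k>0$, this integrand is not convex in $\xi$, and no null Lagrangian $S_t+S_x\cdot\xi$ brings it to the Cellina–Colombo form.

**Remark.** For constants $a\in\mathbb R$ and $k\ge0$, let $\mathcal K(a,k)$ consist of all integrands satisfying (H), (6) and (7) with $U=(0,T)$. These classes are distinct, and each is maximal among the stable solvable classes. Indeed, $\mathcal K(a,k)$ contains the two integrands
$$|\xi-ax|^4\pm\bigl(|\xi-ax|^2+k|x|^2\bigr).$$
A stable solvable class containing both has $U=(0,T)$. It has the same $a$ by (11), and the same $k$ by (7) at $\eta=0$. Tonelli's class is maximal as well, since it is closed under the addition of $\mu|x|^2$, which violates (7) for large $\mu$.

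The coefficients $a$ and $k$ depend on the unit of time. They disappear under the following invariance.

**Hypothesis (T).** If $L\in\mathcal K$, $0<\lambda\le1$ and $0\le s\le(1-\lambda)T$, then $L(\lambda t+s,x,\xi/\lambda)$ belongs to $\mathcal K$.

**Theorem 4.** *Let $\mathcal K$ be a stable class that satisfies (T) or contains a non-convex integrand depending on $\xi$ alone. Then $\mathcal K$ is solvable if and only if one of the following holds:*

*(i) every $L\in\mathcal K$ is convex in $\xi$;*

*(ii) every $L\in\mathcal K$ has the form $g(t,x)+h(t,\xi)+S_t(t,x)+S_x(t,x)\cdot\xi$, with $g,h,S$ smooth and $g$ concave in $x$.*

**Proof.** Both conditions are sufficient by Theorem 3. Let $\mathcal K$ be solvable and suppose that (i) fails, so that $U\ne\emptyset$. It is enough to show that $U=(0,T)$ and $a=k=0$. The functions $h,g,S$ constructed in steps (b) and (c) then extend smoothly to $[0,T]$, by their defining formulas.

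If $\mathcal K$ contains a non-convex $h(\xi)$, then $U=(0,T)$, and (11) gives $a=0$. Inequality (7) becomes $0\le k(t)h''$, which gives $k=0$.

Now assume (T). Let $L\in\mathcal K$ be non-convex in $\xi$ at a time $t_1\in U$, and take $\eta,e$ with $h_{\eta\eta}(t_1,\eta)(e,e)<0$. Given $t\in(0,T)$, we can apply (T) with $s=t_1-\lambda t$ for every small $\lambda$. The resulting integrand is non-convex at time $t$, so $t\in U$. It satisfies (11) at that time with the coefficient $\lambda a(t_1)$. By uniqueness, $a(t)=\lambda a(t_1)$ for all small $\lambda$, whence $a\equiv0$. For the same integrand, (7) gives
$$g_{xx}(t_1,0)(e,e)\le k(t)\,\lambda^{-2}\,h_{\eta\eta}(t_1,\eta)(e,e).$$
Letting $\lambda\to0$ shows that $k(t)=0$. ∎

The integrands that satisfy (H) and are concave in $x$ form a stable class satisfying (T). By Theorem 4, a solvable subclass with the same invariances contains nothing beyond the two classical theorems and null Lagrangians.

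We finally apply Theorem 3 to the product form considered in [11].

**Theorem 5.** *Let $L=l(t,x)+f(t,x)m(t,\xi)$ satisfy (H), with $l,f,m$ smooth and real valued. Suppose that, for some $t_0\in(0,T)$, the function $L(t_0,0,\cdot)$ is not convex and $f(t_0,\cdot)$ is not constant. Then $L$ belongs to no stable solvable class. In particular, there is a finite sum*
$$\sum_jc_jL^{A_j,z_j}+F(t)\cdot x,\qquad c_j>0,\quad F\text{ smooth},\tag{18}$$
*for which (P), with suitable end values, has no solution on arbitrarily short intervals.*

**Proof.** Suppose that $L$ lies in a stable solvable class, and omit $t_0$ from the notation. By (H), $f$ does not vanish, so it has constant sign. By (6),
$$f(x)\,m''(\xi)=f(0)\,m''(\xi-ax)\qquad\text{for all }x,\xi .$$
If $a=0$, then $f$ is constant, because $m''\not\equiv0$. If $a\ne0$, the choice $\xi=ax$ shows that all the Hessians of $L(t_0,0,\cdot)$ are positive multiples of one matrix. This matrix is not positive semidefinite. So $L(t_0,0,\cdot)$ is concave along a line, contrary to (H). This proves the first assertion.

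The sums (18), with arbitrary smooth functions of $t$ added, form a stable class containing $L$. This class is therefore not solvable. Since a function of $t$ does not affect the minimizers of (P), the second assertion follows. ∎
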